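# Learning coefficients of mixture models without blow-ups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning coefficient of a singular statistical model is the log canonical threshold of its Kullback function, and it is needed for model selection. Aoyagi computed it for the Vandermonde matrix type singularity that arises when one $N$ dimensional Poisson distribution is learned by a mixture with $H$ components. The value is $(H+1)/4$ for $N=1$ and $(H-1+N)/2$ for $N\ge2$. We give a short proof that uses neither blow-ups nor ideals. When the mean of the mixture is taken as a coordinate, the sublevel sets are comparable to Cartesian products, and their volume follows from an integral in one variable. The proof also gives the threshold and its order at every true parameter, and it extends to several true components.

**Keywords.** learning coefficient, Kullback information, Poisson mixture, Vandermonde matrix type singularity, sublevel sets

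## Introduction

A mixture model with more components than necessary represents the true distribution in many ways. A superfluous component may have weight zero, or it may coincide with another component. Such a model is singular, and the number of its parameters does not measure its complexity correctly.

We first recall the quantity that does. Let $q(x)$ be the true density, $p(x|w)$ a model that contains it, and $\psi(w)$ a prior density. The Kullback function and the free energy of an independent sample $x_1,\dots,x_n$ are

$$K(w)=\int q(x)\log\frac{q(x)}{p(x|w)}\,dx,\qquad F_n=-\log\int\prod_{i=1}^n p(x_i|w)\,\psi(w)\,dw .$$

Under the assumptions of Watanabe's theory [1],

$$E[F_n]=-n\int q\log q\,dx+\lambda\log n-(\theta-1)\log\log n+O(1),$$

where the learning coefficient $\lambda$ is the log canonical threshold of $K$ and $\theta$ is its order. This expansion underlies the information criteria WBIC [2] and sBIC [3]. The latter takes $\lambda$ and $\theta$ as input.

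In this paper, we reprove Aoyagi's formula for $\lambda$ [4, Theorem 12]. The original proof starts from generators of an ideal due to Sato and Watanabe [5], constructs a sequence of blow-ups, and applies a theorem on adding variables. Our proof replaces these steps by one observation: after a single change of variables, the defining function is comparable to a maximum of functions of *disjoint* sets of coordinates. Each superfluous component can then be treated alone. Appendix A contains the whole proof.

Several earlier studies are close to ours. Sato and Watanabe [6] extended the formula to several true components by studying the ideal and its variety. T. Watanabe and S. Watanabe [7] found $\lambda$ and $\theta$ for multinomial mixtures with two components, and their values agree with the case $H=2$ below.

The following ingredients are also known, although we prove each in the form needed.

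- The reduction to first and second moments appears for ideals in [5] (see [4, Theorem 11]), and for the Hellinger distance between location mixtures in Gassiat and van Handel [8, Theorem 3.10].
- Rousseau and Mengersen [9] analyzed overfitted mixtures by comparing the prior mass of emptying components with that of merging them.
- The relation between thresholds and volumes is standard [1, Chapter 7].
- The test polynomial in Appendix B is a classical device of the method of moments; see [10].

Our contribution is the reduction to a product, which gives the upper and lower bounds together for all $H$ and $N$.

## 1. Main results

We write $f\lesssim g$ if $f\le Cg$ for a positive constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. All norms are Euclidean. For $y\in\mathbf R^N$ and $I=(\ell_1,\dots,\ell_N)\in\mathbf Z_{\ge0}^N$, put $y^I=\prod_j y_j^{\ell_j}$, $|I|=\sum_j\ell_j$ and $I!=\prod_j\ell_j!$. The parameter set is

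$$W=\Big\{w=(a_i,b_i)_{1\le i\le H}\ \Big|\ a_i\ge0,\ \sum_{i=1}^Ha_i=1,\ b_i\in\mathbf R^N\Big\}.$$

Its measure $dw=da_1\cdots da_{H-1}\,db_1\cdots db_H$ is invariant under renumbering the components.

**Definition 1** *Let $f\ge0$ be a nonzero analytic function near $w^*\in W$ with $f(w^*)=0$. Let $\psi\ge0$ be a $C^\infty$ function supported in a sufficiently small neighborhood of $w^*$, with $\psi(w^*)>0$. The function*

$$\zeta(z)=\int_W f(w)^z\psi(w)\,dw\qquad(\operatorname{Re}z>0)$$

*continues meromorphically to $\mathbf C$ [11]. We denote its largest pole by $-\lambda_{w^*}(f)$ and the order of that pole by $\theta_{w^*}(f)$. The number $\lambda_{w^*}(f)$ is the log canonical threshold at $w^*$.*

The continuation serves only to give the word "pole" a meaning. No other cited result enters the proofs.

Fix distinct points $c_1,\dots,c_r\in\mathbf R^N$, where $r\le H$, and positive weights $\pi_1,\dots,\pi_r$ with sum $1$. When all coordinates of the $b_i$ and $c_k$ are positive, the Poisson mixture model and the true distribution on $\mathbf Z_{\ge0}^N$ are

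$$p(x|w)=\sum_{i=1}^Ha_i\phi_x(b_i),\qquad q(x)=\sum_{k=1}^r\pi_k\phi_x(c_k),\qquad \phi_x(y)=e^{-y_1-\cdots-y_N}\frac{y^x}{x!}.$$

**Definition 2 (Vandermonde matrix type singularity)** *Fix an integer $D\ge2r$. Let $A=(a_1,\dots,a_H,-\pi_1,\dots,-\pi_r)$, and let $B$ be the matrix with columns $(b_1^I,\dots,b_H^I,c_1^I,\dots,c_r^I)^t$ for $1\le|I|\le D$. We study the zeros in $W$ of*

$$\|AB\|^2=\sum_{1\le|I|\le D}\Big(\sum_{i=1}^Ha_ib_i^I-\sum_{k=1}^r\pi_kc_k^I\Big)^2 .$$

These are the matrices $A_{1,H,r}$ and $B^{(1)}_{H,N,r}$ of [4]. The definition there lists columns of all degrees, while the examples keep those of degree at most $H+r$. Our results hold for every $D\ge2r$. In particular, they hold for $D=H+r$, and for $D$ so large that the retained entries of $AB$ generate the ideal of all entries.

The following known fact (compare [4,6]) connects $\|AB\|$ with the model. It is not used in the proof of the main theorem.

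**Theorem 3** *For the Poisson mixture, $K$ and $\|AB\|$ have the same zeros, and $K\asymp\|AB\|^2$ near each of them.*

We now state the main theorem. Part (2) is Theorem 12 of [4].

**Theorem 4** *Let $r=1$ and $c=c_1$. A point $w^*\in W$ is a zero of $\|AB\|$ if and only if $a_i^*(b_i^*-c)=0$ for all $i$.*

*(1) At a zero $w^*$, number the components so that $a_H^*>0$. Let $h_1,h_2,h_3$ be the numbers of indices $i<H$ of the respective types*

$$\text{(i) } a_i^*>0,\ b_i^*=c;\qquad\text{(ii) } a_i^*=0,\ b_i^*\ne c;\qquad\text{(iii) } a_i^*=0,\ b_i^*=c .$$

*Then*

$$\lambda_{w^*}(\|AB\|^2)=\frac N2+\frac N4h_1+\frac12h_2+\min\Big\{\frac N4,\frac12\Big\}h_3,\qquad
\theta_{w^*}(\|AB\|^2)=\begin{cases}1+h_3&\text{if }N=2,\\1&\text{if }N\ne2.\end{cases}$$

*(2) The least of these thresholds is attained at $a^*=(0,\dots,0,1)$, $b_1^*=\dots=b_H^*=c$, and equals*

$$\min_{0\le\beta,\beta'\le H-1}\Big\{\frac{N(H-\beta)+\beta}2,\ \frac{N(H-\beta')+2\beta'+N}4\Big\}
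=\begin{cases}(H+1)/4&\text{if }N=1,\\(H-1+N)/2&\text{if }N\ge2.\end{cases}$$

The statement in [4] does not specify $w^*$. Its value is the minimum over all zeros, which is the learning coefficient. By part (1), the local threshold has this value exactly when $N=1$ and $h_2=0$, or $N=2$, or $N\ge3$ and $h_1=0$.

**Example 5** *Let $H=2$. At zeros of types (i), (ii), (iii), the thresholds are $3/4,\ 1,\ 3/4$ for $N=1$, and $9/4,\ 2,\ 2$ for $N=3$. For $N=2$ they all equal $3/2$, and the pole is double at type (iii).*

The same argument gives the formula of Sato and Watanabe [6], together with the order.

**Theorem 6** *For $1\le r\le H$, the minimum of $\lambda_{w^*}(\|AB\|^2)$ over the zeros is*

$$\frac{rN+r-1}2+(H-r)\min\Big\{\frac N4,\frac12\Big\}.$$

*The largest order among the minimizing points is $H-r+1$ if $N=2$, and $1$ otherwise.*

## 2. Conclusion

We obtained Aoyagi's formula from the volume of a product set, and each term of the formula corresponds to one factor. The mean of the mixture contributes $N/2$. A superfluous component contributes $N/4$ if it merges with the true component, $1/2$ if its weight vanishes, and the smaller of the two if both are possible. This explains why the formula changes between $N=1$ and $N\ge2$. For $N=2$ the two contributions are equal, and each component of type (iii) raises the order of the pole by one.

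The argument depends on the weights being nonnegative. It does not apply to Vandermonde matrix type singularities with signed weights, such as those of three-layered neural networks.

## A. Proof of Theorem 4

We use the standard passage from volumes to poles.

**Lemma 7** *In Definition 1, put $V(t)=\int_{\{w\in W\,\mid\, f(w)\le t^2\}}\psi\,dw$. Suppose that $V(t)\asymp t^{2\lambda}(\log\frac1t)^{\theta-1}$ as $t\downarrow0$, where $\lambda>0$ and $\theta$ is a positive integer. Then $\lambda_{w^*}(f)=\lambda$ and $\theta_{w^*}(f)=\theta$.*

*Proof.* For $0<s<\lambda$, Tonelli's theorem gives

$$\int_Wf^{-s}\psi\,dw=2s\int_0^\infty t^{-2s-1}V(t)\,dt<\infty .$$

Thus $\zeta$ is holomorphic on $\operatorname{Re}z>-\lambda$. As $s\uparrow\lambda$, the part of the last integral away from $t=0$ stays bounded, so

$$\zeta(-s)\asymp\int_0^1t^{2(\lambda-s)-1}\Big(\log\frac1t\Big)^{\theta-1}dt=\frac{(\theta-1)!}{(2(\lambda-s))^{\theta}}.\qquad\square$$

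**Step 1: two moments suffice.** Put

$$u_i=b_i-c,\qquad m=\sum_{i=1}^Ha_iu_i,\qquad S=\sum_{i=1}^Ha_i|u_i|^2 .$$

On bounded subsets of $W$,

$$\|AB\|\asymp|m|+S.\tag{1}$$

To see this, let $L(g)=\sum_ia_ig(b_i)-g(c)$. The entries of $AB$ are the numbers $L(y^I)$, and $L(1)=0$. Hence $m_j=L((y-c)_j)$ and $S=L(|y-c|^2)$ are fixed linear combinations of these entries, so $|m|+S\lesssim\|AB\|$. Conversely, Taylor's formula at $c$ and $a_i\ge0$ give $L(g)=\nabla g(c)\cdot m+O(S)$ for each polynomial $g$. This proves (1), and with it the description of the zeros.

**Step 2: separating the variables.** Work near a zero $w^*$ with $a_H^*>0$. Since $\sum_{i<H}a_i\le1$, the Cauchy–Schwarz inequality gives

$$a_H^2|u_H|^2=\Big|m-\sum_{i<H}a_iu_i\Big|^2\le2|m|^2+2\sum_{i<H}a_i|u_i|^2 .$$

As $a_H\asymp1$ and $|m|\lesssim1$, the last term of $S$ can be omitted from (1). Therefore

$$\|AB\|\asymp G:=\max\big\{|m|,\ a_1|u_1|^2,\ \dots,\ a_{H-1}|u_{H-1}|^2\big\}.\tag{2}$$

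Take $m$ as a coordinate in place of $u_H$. The Jacobian is $a_H^N\asymp1$. For small $\delta>0$, the box

$$U_\delta=\{|m|<\delta\}\times\prod_{i<H}U_i,\qquad U_i=\{(a_i,u_i)\mid a_i\ge0,\ |a_i-a_i^*|<\delta,\ |u_i-u_i^*|<\delta\},$$

is a neighborhood of $w^*$ in $W$, because $a_H=1-\sum_{i<H}a_i$ stays positive on it. The set $\{G\le t\}\cap U_\delta$ is a Cartesian product. Its volume as $t\downarrow0$ is therefore

$$\asymp t^N\prod_{i<H}v_i(t),\qquad v_i(t)=\operatorname{vol}\{(a,u)\in U_i\mid a|u|^2\le t\}.\tag{3}$$

**Step 3: one component.** For type (i) we have $a\asymp1$ on $U_i$, so $v_i(t)\asymp t^{N/2}$. For type (ii) we have $|u|\asymp1$, so $v_i(t)\asymp t$. For type (iii), integrating first in $u$ gives

$$v_i(t)\asymp\int_0^\delta\min\{1,(t/a)^{N/2}\}\,da=t+t^{N/2}\int_t^\delta a^{-N/2}\,da\asymp\begin{cases}t^{1/2}&\text{if }N=1,\\t\log\frac1t&\text{if }N=2,\\t&\text{if }N\ge3.\end{cases}$$

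Hence (3) is $\asymp t^{2\lambda}(\log\frac1t)^{\theta-1}$, with $\lambda$ and $\theta$ as stated in part (1). The constants in (2) only rescale $t$, and $\psi$ lies between positive multiples of the indicator functions of two such boxes. So $V(t)$ has the same order for $f=\|AB\|^2$, and Lemma 7 proves part (1).

Since $h_1+h_2+h_3=H-1$, the threshold is least when $h_3=H-1$. Its value is then

$$\frac N2+(H-1)\min\Big\{\frac N4,\frac12\Big\}=\min\Big\{\frac{N(H+1)}4,\ \frac{H-1+N}2\Big\}.$$

This equals the right side of part (2). It also equals the left side: the first expression there has minimum $(H-1+N)/2$, and the second is affine in $\beta'$ with endpoint values $N(H+1)/4$ and $(H-1+N)/2$. $\square$

## B. Proof of Theorem 6

Work near a zero $w^*$. Divide the indices into groups $J_1,\dots,J_r$ by assigning each $i$ to one true point $c_k$ nearest to $b_i^*$. Put $u_i=b_i-c_k$ for $i\in J_k$, and

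$$\sigma_k=\sum_{i\in J_k}a_i-\pi_k,\qquad m_k=\sum_{i\in J_k}a_iu_i,\qquad S=\sum_{i=1}^Ha_i|u_i|^2 .$$

Taylor's formula gives

$$L(g):=\sum_ia_ig(b_i)-\sum_k\pi_kg(c_k)=\sum_k\big(g(c_k)\sigma_k+\nabla g(c_k)\cdot m_k\big)+O(S).\tag{4}$$

As before, $|L(g)|\lesssim\|AB\|$ for each polynomial $g$ of degree at most $2r$.

Let $P(y)=\prod_l|y-c_l|^2$ and $P_k(y)=\prod_{l\ne k}|y-c_l|^2$. For $i\in J_k$ we have $P_k(b_i)\asymp1$, so $S\asymp L(P)\lesssim\|AB\|$. The polynomial $P_k$ is positive at $c_k$ and vanishes to second order at the other true points. Hence (4) with $g=(y-c_k)_jP_k$, $1\le j\le N$, gives $|m_k|\lesssim\|AB\|$. Then (4) with $g=P_k$ gives $|\sigma_k|\lesssim\|AB\|$. Applying (4) to the monomials for the reverse bound, we obtain

$$\|AB\|\asymp\sum_k(|\sigma_k|+|m_k|)+S.\tag{5}$$

Since $\sigma_k=0$ at $w^*$, every group contains an index of positive weight. Renumber so that $k\in J_k$ and $a_k^*>0$ for $k\le r$. The inequality in Step 2, applied to each group, removes the terms $a_k|u_k|^2$ with $k\le r$ from (5). Since $\sum_k\sigma_k=0$, we may also omit $\sigma_r$.

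Now use the coordinates $\sigma_1,\dots,\sigma_{r-1}$, $m_1,\dots,m_r$ and $(a_i,u_i)_{i>r}$. This change is triangular, with Jacobian $\prod_{k\le r}a_k^N\asymp1$. Thus (3) becomes

$$t^{\,r-1+rN}\prod_{i>r}v_i(t).$$

Since $S=0$ at $w^*$, each factor is of one of the three types in Step 3. The threshold is least, and the order greatest, when all $H-r$ factors have type (iii). This occurs at the zero with $(a_k^*,b_k^*)=(\pi_k,c_k)$ for $k\le r$ and $(a_i^*,b_i^*)=(0,c_1)$ for $i>r$. Lemma 7 completes the proof. $\square$

## C. Proof of Theorem 3

Write $p=p(x|w)$, and let all $b_i$ and $c_k$ lie in a cube $[1/R,R]^N$. The inequality $\log s\le s-1$, applied to $s=\sqrt{p/q}$ and to $s=q/p$, gives

$$\sum_x(\sqrt p-\sqrt q)^2\le K\le\sum_x\frac{(p-q)^2}p .$$

Let $(x)_I=\prod_jx_j(x_j-1)\cdots(x_j-\ell_j+1)$. Since $\sum_x(x)_I\phi_x(y)=y^I$, the entries of $AB$ are $L(y^I)=\sum_x(x)_I(p-q)$. Poisson moments are bounded on the cube, so the Cauchy–Schwarz inequality gives

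$$L(y^I)^2\le2\sum_x(x)_I^2(p+q)\cdot\sum_x(\sqrt p-\sqrt q)^2\lesssim K .$$

Thus $\|AB\|^2\lesssim K$.

Conversely, there is a constant $C$, independent of $x$, such that on the cube $\phi_x\ge C^{-1-|x|}/x!$, while $\phi_x$ and its derivatives of order at most two are bounded by $C^{1+|x|}/x!$. Near a zero of $\|AB\|$, formulas (4) and (5) therefore give

$$|p-q|=|L(\phi_x)|\lesssim\|AB\|\,\frac{C^{1+|x|}}{x!}$$

uniformly in $x$. Hence $K\lesssim\|AB\|^2\sum_xC^{3+3|x|}/x!\lesssim\|AB\|^2$. The two bounds also show that the zeros coincide. $\square$
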